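# Synthetic Data Selection when the Target Covariance Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Rezaei, Kovacevic, Locatello and Mondelli showed that, under a trace normalization, synthetic data for under-parameterized least squares should have the covariance of the target distribution. That covariance is not observed. Their algorithm replaces it with the sample covariance of the $n_t$ real points that are also used for training. We ask how those points should be used instead.

For Gaussian features in dimension $p$, we compute the minimax risk over all selection rules, exactly and for all sample sizes. Under sample covariance matching, the value of a synthetic sample vanishes as $n_t/p\downarrow1$. Under the minimax rule, *eight synthetic samples are always worth at least one real sample* once $n_t\ge p+2$, and the constant $8$ is optimal. For $n_t\le p+1$ the minimax risk is infinite.

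The transition persists in the proportional regime with condition number at most $K$, and we find the sharp constants on both sides as $K\to\infty$. If $n_t/p\to\gamma_t<1$, the best i.i.d. Gaussian synthetic data lose a factor asymptotic to $(1-\gamma_t)^2K/4$ against population matching. This is attained by placing all synthetic data in the *kernel* of the sample covariance.

## 1 Introduction

Synthetic data are most attractive when real data are scarce, which is also when little is known about the distribution they should imitate. Rezaei et al. [1] study least squares on $n_t$ real samples with covariance $\Sigma_t$, pooled with $n_s$ synthetic samples with covariance $\Sigma_s$. In the under-parameterized regime, they prove that $\Sigma_s=\Sigma_t$ minimizes the limiting risk subject to $\operatorname{Tr}[\Sigma_s\Sigma_t^{-1}]=p$. Their algorithm then selects synthetic points whose covariance is close to the sample covariance $\hat\Sigma_t$ of the real training set.

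This substitution is not covered by the theorem. In high dimensions $\hat\Sigma_t$ is inconsistent, and its errors are those of the training set itself. A direction that the real sample covers poorly needs the most help, and matching $\hat\Sigma_t$ gives it the least. This raises a question:

> *If $\Sigma_t$ is known only through the training set, which synthetic data are best, and how much are they worth?* (Q)

**Formalization of the problem.** We keep the linear model, the estimator and the normalization of [1]. A selection rule sees the real features and outputs synthetic features. It must respect the normalization on average for every possible $\Sigma_t$, and it is judged by its worst-case risk. We consider both arbitrary rules and rules that choose a covariance $\Sigma_s$ and then sample from it.

**Main contributions.** The answer to (Q) changes abruptly at $n_t=p$, however many synthetic samples are added.

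- We determine the minimax risk for every $(n_t,n_s,p)$ and give an explicit optimal rule (Theorem 1). For $p\ge2$, $n_t\ge p+2$ and $n_s\ge p$, it beats sample covariance matching at every $\Sigma_t$.
- Sample covariance matching needs $n_t/(n_t-p-1)$ synthetic samples to replace one real sample (Proposition 1). The optimal rule never needs more than $8$, and no smaller constant works (Theorem 2).
- Under the spectral bounds $\tau I\preceq\Sigma_t\preceq\tau^{-1}I$ of [1], we find the high-dimensional minimax risk to leading order as $\tau\to0$, for both kinds of rules. It tends to an explicit constant if $\gamma_t>1$ (Theorem 3). It grows as an explicit multiple of $\tau^{-2}$ if $\gamma_t<1$ (Theorem 4).

## 2 Related work

**In the theory of pooled regression**, exact risk asymptotics were obtained in [2, 3] and extended to non-zero means in [1]. Dang, Patil and Rinaldo [4] optimize the covariance of fresh inputs for distillation and find that matching need not be optimal there. These works choose the second distribution in terms of population quantities. Lei, Hu and Lee [5] plug an estimated target covariance into an estimator under distribution shift, assuming many more target samples than dimensions. To our knowledge, no optimality result was available when the synthetic design must be learned from a training set of size comparable to $p$.

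**In covariance estimation**, James and Stein [6] obtained a minimax estimator by reweighting the Cholesky factor of the sample covariance. Its minimaxity follows from the Hunt–Stein theorem [7], and Theorem 1 uses this method. The inverse moments we need go back to Eaton and Olkin [8], and the weights $\sqrt{b_i/a_i}$ below arise under the symmetric loss of Kubokawa and Konno [9]. Our problem has additional constraints, since data can be added but not removed, and only $n_s$ rows are available.

Invariance arguments, like the least favorable priors of [10], fix $p$ and let the covariance degenerate. They give no lower bound when the condition number stays bounded as $p\to\infty$. For Theorem 3 we develop a quantitative substitute that is uniform in the dimension.

**In practice**, sample covariance matching performs well in the experiments of [1] and has become a baseline [11, 12]. Related methods minimize an inverse-trace design criterion with an estimated target matrix [11, 13]. Our lower bounds apply to any such procedure that uses only features, respects the normalization, and has no information on $\Sigma_t$ beyond the training set.

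## 3 Preliminaries

**Data model.** The rows of $X_t\in\mathbb R^{n_t\times p}$ are i.i.d. $\mathcal N(0,\Sigma_t)$; means are added in Proposition 2. A *rule* is a possibly randomized map from $X_t$ to $X_s\in\mathbb R^{n_s\times p}$, where $n_s\ge1$. A *Gaussian rule* first chooses $\Sigma_s\succeq0$ from $X_t$, possibly at random, and then draws the rows of $X_s$ i.i.d. from $\mathcal N(0,\Sigma_s)$.

Both datasets are labeled by $y=X\beta+\varepsilon$. The noise is i.i.d., centered and independent of the features, and we normalize its variance to $1$. We write
$$S=X_t^\top X_t=n_t\hat\Sigma_t,\qquad G=X_s^\top X_s,\qquad n_0=n_t-p-1 .$$

**Assumptions.** Let $\mathcal C_\tau=\{\Sigma:\tau I\preceq\Sigma\preceq\tau^{-1}I\}$, and let $\mathcal C_0$ contain all positive definite matrices. A rule is *feasible* on $\mathcal C_\tau$ if
$$\mathbb E\operatorname{Tr}[G\Sigma_t^{-1}]\le n_sp\qquad\text{for all }\Sigma_t\in\mathcal C_\tau. \tag{1}$$
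For a Gaussian rule this reads $\mathbb E\operatorname{Tr}[\Sigma_s\Sigma_t^{-1}]\le p$, which is the normalization of [1] imposed on average.

**Risk and estimator.** The expected excess risk of least squares on the pooled data is
$$R(\Sigma_t)=\mathbb E\operatorname{Tr}[\Sigma_t(S+G)^{-1}].$$
We set $R=\infty$ if $S+G$ is singular with positive probability, because the bias is then unbounded in $\beta$. The minimax risk is
$$\mathcal R^{(\zeta)}_\tau=\inf_{\text{feasible rules}}\ \sup_{\Sigma_t\in\mathcal C_\tau}R(\Sigma_t).$$
The infimum runs over all rules if $\zeta=0$, and over Gaussian rules if $\zeta=1$.

The benchmark is population matching, $\Sigma_s=\Sigma_t$. It amounts to $n_s$ additional real samples and has risk $p/(n_0+n_s)$. If a rule has risk $p/(n_0+n_s/\kappa)$, we call $\kappa$ its *exchange rate*.

## 4 Theoretical results

We treat the two sides of the threshold $n_t=p$ in turn. All proofs are in Appendix A.

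### 4.1 More real samples than dimensions

**Proposition 1.** *Let $n_t\ge p+2$. Every rule with $\mathbb E[G\mid X_t]=n_s\hat\Sigma_t$ is feasible on $\mathcal C_0$, and for every $\Sigma_t$ it satisfies*
$$R(\Sigma_t)\ge\frac{p}{n_0+n_sn_0/n_t}.$$
*Equality holds for exact matching, $G=n_s\hat\Sigma_t$.*

The exchange rate of sample covariance matching is thus at least $n_t/n_0$. To describe the optimal rule, define
$$a_i=n_t+p+1-2i,\qquad b_i=\frac{n_t-1}{(n_t-i)(n_t-i-1)},\qquad i=1,\dots,p,$$
and
$$d_i=\Big(\sqrt{\nu b_i/a_i}-1\Big)_+\mathbf 1\{i>p-n_s\},\qquad\text{where }\nu>0\text{ solves }\sum_ia_id_i=n_sp. \tag{2}$$

**Theorem 1.** *If $n_t\le p+1$, then $\mathcal R_0^{(0)}=\infty$. If $n_t\ge p+2$, then*
$$\mathcal R^{(0)}_0=V(n_t,n_s,p):=\sum_{i=1}^p\frac{b_i}{1+d_i}.$$
*In the latter case, let $S=LL^\top$ be the Cholesky decomposition. The rule $G=L\operatorname{diag}(d)L^\top$ is feasible on $\mathcal C_0$ and has risk $V(n_t,n_s,p)$ at every $\Sigma_t$.*

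*Proof sketch.* After whitening by $L$, the risk and the normalization depend on $\Sigma_t$ only through a triangular matrix $T$ with a fixed law. Under an almost invariant prior, $T$ is almost independent of the data. Coordinate $i$ then has price $a_i$ and value $b_i$, and (2) is the optimal allocation. ∎

This $G$ has rank at most $n_s$, so it can be realized by $n_s$ rows. Exact matching corresponds to constant weights $n_s/n_t$. Since $b_i/a_i$ is strictly increasing, constant weights are strictly worse whenever $p\ge2$. For $n_s\ge p$, one can remove the dependence on the coordinate system by averaging $G$ over orthonormal bases, as in [14]. By convexity, this does not increase the risk.

**Theorem 2.** *For all $n_t\ge p+2$,*
$$\mathcal R^{(0)}_0\le\frac{p}{n_0+n_s/8},\qquad\text{and, if }n_s\ge p+2,\qquad \mathcal R^{(1)}_0\le\frac{p}{n_0+(n_s-p-1)/8}.$$
*Neither bound remains true if $8$ is replaced by a smaller constant.*

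For example, take $n_t=p+2$ and $n_s=16p$. The optimal rule has risk below $1/2$, while sample covariance matching has risk above $p/17$.

As in [1], the guarantee is insensitive to the means.

**Proposition 2.** *Let the rows of $X_t$ be i.i.d. $\mathcal N(\mu_t,\Sigma_t)$, with $n_t\ge p+3$ and $n_s\ge p+1$. Construct $G$ as in Theorem 1 from the centered scatter matrix of $X_t$, with $n_t-1$ in place of $n_t$. Let $X_s$ have centered scatter matrix $G$ and an arbitrary mean. Then the pooled design $X$ satisfies*
$$\mathbb E\operatorname{Tr}[(\Sigma_t+\mu_t\mu_t^\top)(X^\top X)^{-1}]\le(1+2/n_t)\,V(n_t-1,n_s,p)+2/n_t .$$

**Well-conditioned covariances.** The lower bound in Theorem 1 uses arbitrarily ill-conditioned matrices, which [1] excludes. We now show that it survives under spectral bounds independent of $p$, and we also solve the problem for Gaussian rules.

Let $p\to\infty$ with $n_t/p\to\gamma_t>1$ and $n_s/p\to\gamma_s>1$. For $x\in[0,1]$, set
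$$a(x)=\gamma_t+1-2x,\qquad b(x)=\frac{\gamma_t}{(\gamma_t-x)^2},\qquad d(x)=\left(\sqrt{\frac{(\nu b(x)-\zeta)_+}{a(x)}}-1\right)_+ .$$
Here $\nu$ is determined by the first equation below, and the second defines $V_\zeta$:
$$\int_0^1\Big(ad+\zeta\frac{d}{1+d}\Big)=\gamma_s,\qquad V_\zeta:=\int_0^1\frac{b}{1+d}.$$

**Theorem 3.** *There is $c=c(\gamma_t,\gamma_s)$ such that, for $\zeta\in\{0,1\}$ and $0<\tau\le1/20$,*
$$V_\zeta-\frac{c}{\log^{1/3}(1/\tau)}\le\liminf_{p\to\infty}\mathcal R^{(\zeta)}_\tau\le\limsup_{p\to\infty}\mathcal R^{(\zeta)}_\tau\le V_\zeta .$$
*For $\zeta=1$, the upper bound is attained by a deterministic multiple of $L\operatorname{diag}(d(i/p))L^\top$ as $\Sigma_s$.*

*Proof sketch.* We construct a prior with bounded condition number under which the off-diagonal entries of $T$ have a Gaussian posterior. This lets us couple $T$ with a copy that is independent of the data, with relative mean squared error $O(1/\log(1/\tau))$ uniformly in $p$. For Gaussian rules, sampling noise makes the cost of an allocation non-convex. A monotonicity argument shows that the optimum still has a supporting line. ∎

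To compare exchange rates, let
$$\kappa(\gamma_t)=\Big(\int_0^1\sqrt{ab}\Big)^2=\gamma_t\Big[2\sqrt{\gamma_t+1}-\sqrt{\gamma_t-1}\,\big(2+\arcsin(1/\gamma_t)\big)\Big]^2 .$$
We show in Appendix A.4 that $\kappa/(\gamma_t+\gamma_s)\le V_\zeta\le\kappa/(\gamma_s-1)$. Thus $\kappa$ is the optimal exchange rate for both kinds of rules when synthetic data are abundant.

| $\gamma_t$ | $\downarrow1$ | 1.01 | 1.1 | 1.25 | 2 | 5 |
|---|---|---|---|---|---|---|
| Matching $\hat\Sigma_t$ | $\infty$ | 101 | 11 | 5 | 2 | 1.25 |
| Optimal rule | 8 | 6.27 | 3.99 | 2.95 | 1.77 | 1.23 |

### 4.2 Fewer real samples than dimensions

Now let $0<\gamma_t<1<\gamma_t+\gamma_s$, so that only the pooled problem is under-parameterized. The real data leave a subspace unobserved, and matching $\hat\Sigma_t$ adds nothing to it. Let $P$ be the orthogonal projection onto this subspace, $\ker\hat\Sigma_t$.

**Theorem 4.** *Put $g_0=\gamma_s$ and $g_1=\gamma_t+\gamma_s-1$. There is $c=c(\gamma_t,\gamma_s)$ such that, for $\zeta\in\{0,1\}$ and $0<\tau<1$,*
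$$\frac{(1-\gamma_t)^2}{4g_\zeta\tau^2}-c\le\liminf_{p\to\infty}\mathcal R^{(\zeta)}_\tau\le\limsup_{p\to\infty}\mathcal R^{(\zeta)}_\tau\le\frac{(1-\gamma_t)^2}{4g_\zeta\tau^2}+\frac c\tau .$$
*The upper bound is attained by taking $G$ (for $\zeta=0$) or $\Sigma_s$ (for $\zeta=1$) to be a data-dependent multiple of $P$.*

*Proof sketch.* In the hardest case, half of the unobserved directions have variance $\tau^{-1}$ and dominate the risk. The other half have variance $\tau$ and dominate (1). By symmetry, no rule can tell the two halves apart. For the upper bound, one leave-one-out residual suffices to calibrate the multiple of $P$. ∎

Population matching has limiting risk $1/g_1$. With $K=\tau^{-2}$, the best Gaussian rule therefore loses a factor $(1-\gamma_t)^2K/4+O(\sqrt K)$. For $\gamma_t>1$, the loss is bounded uniformly in $K$.

## 5 Conclusion

Matching the population covariance is optimal in [1], but its natural empirical version is not. With at least $p+2$ real samples, a reweighted Cholesky factor keeps the exchange rate at most $8$. With $\gamma_t<1$, a loss linear in the condition number is unavoidable, and to leading order it is best to add only directions absent from the real sample.

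These results concern Gaussian real features and least squares, and we have not run experiments. They are consistent with the experiments of [1], which match covariances in a 32-dimensional projection using 200 real samples. At that ratio, the exchange rate in Proposition 1 is only about $1.2$. The exact minimax risk at fixed $\tau$ remains open, as does the case $n_t+n_s<p$ with bounded $\beta$.

## A Proofs of the theoretical results

**Additional notation.** We abbreviate $\Sigma=\Sigma_t$ and write $\bar R$ for the worst-case risk of the rule under consideration. The constant $c$ depends only on $\gamma_t,\gamma_s$ and may vary between occurrences. Terms $o(1)$ in $p$ are taken at fixed $\tau$.

We use two standard facts about a standard Gaussian $Z\in\mathbb R^{m\times k}$ with $m\ge k+2$.

- The diagonal entries of $(Z^\top Z)^{-1}$ have law $1/\chi^2_{m-k+1}$, and $\mathbb E(Z^\top Z)^{-1}=I/(m-k-1)$ [15]. In particular, $\operatorname{Tr}(Z^\top Z)^{-1}$ is eventually bounded in $L^2$ when $m/k$ tends to a limit above $1$.
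- With probability at least $1-2e^{-u^2/2}$, all singular values of $Z$ lie within $\sqrt k+u$ of $\sqrt m$ [16].

### A.1 Triangular coordinates and proof of Proposition 1

Let $n_t\ge p$. Write $\Sigma^{-1}=H^\top H$ and $S=LL^\top$, where $H$ and $L$ are lower triangular with positive diagonal. Set $T=HL$ and $D=L^{-1}GL^{-\top}$. Then
$$\operatorname{Tr}[\Sigma(S+G)^{-1}]=\operatorname{Tr}[T^{-1}T^{-\top}(I+D)^{-1}],\qquad \operatorname{Tr}[G\Sigma^{-1}]=\operatorname{Tr}[T^\top TD]. \tag{3}$$
Since $TT^\top$ is a standard Wishart matrix, $T$ has the Bartlett law [15]. Its entries are independent, with $T_{ii}^2\sim\chi^2_{n_t-i+1}$ and $T_{ij}\sim\mathcal N(0,1)$ for $i>j$.

For $n_t\ge p+2$ we have
$$\mathbb E\,T^\top T=A:=\operatorname{diag}(a_i),\qquad \mathbb E\,T^{-1}T^{-\top}=B:=\operatorname{diag}(b_i). \tag{4}$$
Indeed, both means are diagonal because the law of $T$ is invariant under conjugation by diagonal sign matrices. Column $i$ of $T$ has mean squared norm $(n_t-i+1)+(p-i)=a_i$. The squared norms of the first $k$ rows of $T^{-1}$ sum to the trace of a $k$-dimensional inverse Wishart matrix, whose mean is $k/(n_t-k-1)$. Taking differences in $k$ gives $b_k$. Note that $\operatorname{Tr}A=n_tp$ and $\operatorname{Tr}B=p/n_0$.

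The $a_i$ decrease and the $b_i$ increase. If $D\succeq0$ has eigenvalues $\delta_1\le\dots\le\delta_p$, von Neumann's trace inequality therefore gives
$$\operatorname{Tr}[AD]\ge\sum_ia_i\delta_i,\qquad\operatorname{Tr}[B(I+D)^{-1}]\ge\sum_i\frac{b_i}{1+\delta_i}. \tag{5}$$
Let $D_M$ denote $D$ with its eigenvalues capped at $M$. Then
$$D_M\preceq D,\qquad(I+D_M)^{-1}\preceq(I+D)^{-1}+M^{-1}I. \tag{6}$$

For Proposition 1, feasibility follows from $\mathbb E\hat\Sigma_t=\Sigma$. Operator convexity of the inverse gives
$$\mathbb E[(S+G)^{-1}\mid X_t]\succeq(1+n_s/n_t)^{-1}S^{-1},$$
with equality for exact matching. Since $\mathbb E\operatorname{Tr}[\Sigma S^{-1}]=p/n_0$, the claim follows. ∎

### A.2 Proof of Theorem 1

**Upper bound.** The proposed rule has $D=\operatorname{diag}(d)$, which is deterministic. By (3) and (4), it meets (1) with equality and has risk $V$ at every $\Sigma$.

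**Almost invariant priors.** Let $n_t\ge p$. The group of lower triangular matrices with positive diagonal is solvable, hence amenable. By Reiter's condition [17], it carries probability measures $\pi_j$ with the following property: if $g\sim\pi_j$, then for each fixed $t$ in the group, the total variation distance between the laws of $gt$ and $g$ tends to $0$.

Fix a feasible rule and take $\Sigma=gg^\top$ with $g\sim\pi_j$. Then $L=gT$, with $T$ independent of $g$. By dominated convergence, the law of $(L,T)$ is within $o(1)$ in total variation of $\pi_j\otimes\operatorname{Law}(T)$ as $j\to\infty$.

Since $L$ is sufficient, the law of $D$ given $(L,T)$ depends only on $L$. We can thus couple $(T,D)$ with a pair $(T',D')$ so that they agree with probability $1-o(1)$. Here $T'$ has the Bartlett law and is independent of $D'$, and $\operatorname{rank}D'\le n_s$.

**Lower bound for $n_t\ge p+2$.** For $i>p-n_s$, the number $d_i$ minimizes $\nu b_i/(1+\delta)+a_i\delta$ over $\delta\ge0$. For $i\le p-n_s$, the $i$-th smallest eigenvalue of $D'_M$ is zero. Hence (5) gives
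$$\nu\operatorname{Tr}[B(I+D_M')^{-1}]+\operatorname{Tr}[AD'_M]\ge\nu V+n_sp. \tag{7}$$

The two traces in (3), evaluated at $(T',D'_M)$, are bounded by the integrable variables $\|T'^{-1}\|_F^2$ and $M\|T'\|_F^2$. The event that the coupling fails therefore contributes $o(1)$ to their means. Independence, (4) and (6) yield
$$\mathbb E\operatorname{Tr}[B(I+D'_M)^{-1}]\le\bar R+\frac{\operatorname{Tr}B}{M}+o(1),\qquad\mathbb E\operatorname{Tr}[AD'_M]\le n_sp+o(1).$$
Insert these bounds in (7), and let $j\to\infty$ and then $M\to\infty$. This gives $\bar R\ge V$.

**The case $n_t\le p+1$.** First let $n_t\in\{p,p+1\}$. Then $Y=\|T^{-1}\|_F^2\ge T_{pp}^{-2}$ has infinite mean. Also $\|D\|\le Y\operatorname{Tr}[T^\top TD]$. By (1) and Markov's inequality, there is $M$ independent of $j$ with $\mathbb P(\|D\|\le M)\ge1/2$. For every $u>0$, the coupling gives
$$\bar R\ge\frac{\mathbb E[\min(Y,u)\mathbf 1\{\|D\|\le M\}]}{1+M}\ge\frac{\mathbb E\min(Y,u)}{2(1+M)}-o(1).$$
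Letting $j\to\infty$ and then $u\to\infty$ shows that $\bar R=\infty$.

Finally, a feasible rule for $n_t<p$ can be applied to the first $n_t$ of $p$ real samples. It stays feasible, and the extra samples do not increase its risk. Its worst-case risk is therefore also infinite. ∎

### A.3 Proofs of Theorem 2 and Proposition 2

Let $k=\sum_i\sqrt{a_ib_i}$. Since $a_i\le2(n_t-i)$, convexity of $y^{-1/2}$ gives
$$k\le\sqrt{2(n_0+p)}\sum_{y=n_0}^{n_0+p-1}\frac1{\sqrt y}\le\frac{2p\sqrt{2(n_0+p)}}{\sqrt{n_0+p-\frac12}+\sqrt{n_0-\frac12}}\le\sqrt8\,p .$$
For a budget $E>0$, take $\delta_i=(E/k)\sqrt{b_i/a_i}$, so that $\sum_ia_i\delta_i=E$. Minkowski's inequality with exponent $-1$ gives
$$\Big(\sum_i\frac{b_i}{1+\delta_i}\Big)^{-1}\ge\Big(\sum_ib_i\Big)^{-1}+\Big(\sum_i\frac{b_i}{\delta_i}\Big)^{-1}\ge\frac{n_0}p+\frac{E}{8p^2}. \tag{8}$$

**Arbitrary rules.** If $n_s\ge p$, use $D=\operatorname{diag}(\delta)$ with $E=n_sp$.

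Suppose instead that $m:=n_s<p$. The last $m$ pairs $(a_i,b_i)$ are those of the problem in dimension $m$ with the same $n_0$, except that each $b_i$ is multiplied by $(n_0+p)/(n_0+m)$. Apply (8) in dimension $m$ with $E=mp$, and give weight zero to the first $p-m$ coordinates. The risk is at most
$$\frac{p-m}{n_0+m}+\frac{n_0+p}{n_0+m}\cdot\frac{m}{n_0+p/8}=\frac{p}{n_0+m}\Big(1+\frac{7m/8}{n_0+p/8}\Big)\le\frac p{n_0+m/8}.$$

**Gaussian rules.** Take $\Sigma_s=L\Lambda L^\top$, where $\Lambda=\operatorname{diag}(\delta)$ with $E=p$. This is feasible by (4). We have $D=\Lambda^{1/2}Z^\top Z\Lambda^{1/2}$ for an independent standard Gaussian $Z\in\mathbb R^{n_s\times p}$.

The matrix $(I+D)^{-1}=I-(I+D^{-1})^{-1}$ is operator concave in $D^{-1}$. Hence
$$\mathbb E(I+D)^{-1}\preceq\big(I+(n_s-p-1)\Lambda\big)^{-1}.$$
Now apply (8) with $E=(n_s-p-1)p$.

**Sharpness.** Since $\sum_ia_i(1+d_i)=p(n_t+n_s)$, Cauchy–Schwarz gives
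$$\mathcal R_0^{(1)}\ge\mathcal R_0^{(0)}\ge\frac{k^2}{p(n_t+n_s)}.$$
Letting $n_s\to\infty$ shows that any valid constant is at least $k^2/p^2$. For $n_t=p+2$,
$$k=\sqrt{p+1}\sum_{j=1}^p\sqrt{\frac1j+\frac1{j+1}}=(\sqrt8+o(1))\,p .$$
This proves Theorem 2. ∎

**Proof of Proposition 2.** Let $\bar x$ and $S_c$ be the mean and centered scatter matrix of $X_t$. Then $S_c$ is Wishart with $n_t-1$ degrees of freedom, and it is independent of $w=\bar x-\mu_t\sim\mathcal N(0,\Sigma/n_t)$. Moreover, $X^\top X\succeq S_c+G+n_t\bar x\bar x^\top$. Therefore
$$\operatorname{Tr}[(\Sigma+\mu_t\mu_t^\top)(X^\top X)^{-1}]\le\operatorname{Tr}[\Sigma(S_c+G)^{-1}]+\frac2{n_t}+2w^\top(S_c+G)^{-1}w .$$
Take expectations and apply Theorem 1. ∎

### A.4 Proof of Theorem 3

We need three lemmas. The first replaces the almost invariant priors.

**Lemma 1.** *Let $\ell=\log(1/(4\tau))$. There is a prior on $\Sigma$ with $\mathbb P(\Sigma\in\mathcal C_\tau)\to1$ that has the following property. For every rule, there is a Bartlett matrix $T'$, independent of $X_t$ and the rule's output, such that $\mathbb E\|T-T'\|_F^2\le cp^2/\ell$ for all large $p$.*

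*Proof.* Put $q=\exp(\ell/p)$ and
$$H=\operatorname{diag}(q^{i/2})(I+\Xi),\qquad\Sigma=(H^\top H)^{-1},$$
where $\Xi$ is strictly lower triangular with i.i.d. $\mathcal N(0,1/(25p))$ entries. Comparing $\Xi$ with a full Gaussian matrix by Jensen's inequality gives $\mathbb E\|\Xi\|\le2/5$. By Gaussian concentration, $\|\Xi\|\le1/2$ with probability tending to $1$. On this event, the spectrum of $H^\top H$ lies in $[1/4,\,9e^\ell/4]\subset[\tau,\tau^{-1}]$.

Let $H_i,L_i,T_i$ be the leading blocks of size $i-1$. Let $\eta_i,l_i,t_i\in\mathbb R^{i-1}$ be the parts of row $i$ of $H,L,T$ to the left of the diagonal. Then $t_i=L_i^\top\eta_i+q^{i/2}l_i$. A priori, $\eta_i\sim\mathcal N(0,v_iI)$ with $v_i=q^i/(25p)$.

Since $\det H$ is deterministic, the likelihood is proportional to $\exp(-\|HL\|_F^2/2)$. Given $X_t$ and the rule's output, the $t_i$ are therefore independent Gaussians, with some means $m_i$ and covariances
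$$\Gamma_i=(I+v_i^{-1}L_i^{-1}L_i^{-\top})^{-1}.$$

We have $L_i^{-1}=T_i^{-1}H_i$, with $T$ independent of $H$. Also $\mathbb E\|H_i\|_F^2\le2\sum_{j<i}q^j\le2pq^i/\ell$. Hence
$$\mathbb E\operatorname{Tr}(I-\Gamma_i)\le\frac{\mathbb E\|L_i^{-1}\|_F^2}{v_i}=\frac{\mathbb E\|H_i\|_F^2}{v_i(n_t-i)}\le\frac{50p^2}{\ell(n_t-p)}.$$

Unconditionally $t_i$ is standard Gaussian, so $\mathbb E\|m_i\|^2=\mathbb E\operatorname{Tr}(I-\Gamma_i)$. The vectors $z_i=\Gamma_i^{-1/2}(t_i-m_i)$ are independent standard Gaussians, jointly independent of the data and the output. They satisfy
$$\mathbb E\|t_i-z_i\|^2=\mathbb E\|m_i\|^2+\mathbb E\operatorname{Tr}\big[(I-\Gamma_i^{1/2})^2\big]\le2\,\mathbb E\operatorname{Tr}(I-\Gamma_i).$$

Form $T'$ from the $z_i$ and a fresh Bartlett diagonal. A $\chi$ variable has variance at most $1$, so
$$\mathbb E\|T-T'\|_F^2\le2p+\frac{100p^3}{\ell(n_t-p)}.\qquad∎$$

The second lemma is a version of the usual leave-one-out computation for sample covariance resolvents.

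**Lemma 2.** *Let $\Lambda=\operatorname{diag}(\lambda_i)\succeq0$, and let $Z\in\mathbb R^{n_s\times p}$ be standard Gaussian. Then $\mathbb E(I+\Lambda^{1/2}Z^\top Z\Lambda^{1/2})^{-1}$ is diagonal. Denote its entries by $\rho_i$, and put $\vartheta=n_s-\sum_i(1-\rho_i)$. Then*
$$\frac1{\rho_i}-1\le(\vartheta+1)\lambda_i,\qquad\Big|\rho_i-\frac1{1+\vartheta\lambda_i}\Big|\le\lambda_i\big(\sqrt{2n_s}+\sqrt p+1\big).$$

*Proof.* The mean is diagonal by sign symmetry. Let $z_j$ be the columns of $Z$ and $Q=(I+\sum_j\lambda_jz_jz_j^\top)^{-1}$. Define $Q_i$ in the same way with the $i$-th term omitted. The Schur complement formula gives
$$\rho_i=\mathbb E(1+\lambda_iz_i^\top Q_iz_i)^{-1}.$$
Comparing the spectra of the two Gram matrices gives $\vartheta=\mathbb E\operatorname{Tr}Q$. By Sherman–Morrison, $0\le\operatorname{Tr}Q_i-\operatorname{Tr}Q\le1$. The first bound now follows from Jensen's inequality.

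For the second bound, $\operatorname{Var}(z_i^\top Q_iz_i\mid Q_i)\le2n_s$, and $\operatorname{Var}(\operatorname{Tr}Q)\le p$ by Efron–Stein. Thus $\mathbb E|z_i^\top Q_iz_i-\vartheta|\le\sqrt{2n_s}+\sqrt p+1$. Finally, $u\mapsto(1+\lambda_iu)^{-1}$ is $\lambda_i$-Lipschitz on $[0,\infty)$. ∎

For a bounded measurable $\delta\ge0$ on $[0,1]$, define
$$F(\delta)=\int\frac b{1+\delta},\qquad N(\delta)=\int a\delta,\qquad\theta(\delta)=\gamma_s-\zeta\int\frac\delta{1+\delta}\ \ge\gamma_s-1 .$$

**Lemma 3.** *There is $\alpha>0$ such that $F(\delta)+\alpha\big(N(\delta)/\theta(\delta)-1\big)\ge V_\zeta$ for every such $\delta$.*

*Proof.* For $h>0$, put
$$w_h=\nu_hb-\zeta h,\qquad\delta_h=\sqrt{1+(w_h-a)_+/a}-1,$$
where $\nu_h>0$ is chosen so that $N(\delta_h)=h\theta(\delta_h)$. It exists and is unique by continuity and monotonicity. At $h=1$ we recover $\delta_1=d$.

Pointwise, $\delta_h$ minimizes $w_h/(1+\delta)+a\delta$ over $\delta\ge0$. Integrating gives
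$$\nu_hF(\delta)+N(\delta)-h\theta(\delta)\ge\nu_hF(\delta_h). \tag{9}$$

We claim that $\theta(\delta_h)$ is non-increasing in $h$. Only $\zeta=1$ needs proof. Let $h'=\rho h$ with $\rho>1$. If $\delta_{h'}\ge\delta_h$ everywhere, we are done. Otherwise there is $x_0$ with $w_h(x_0)>a(x_0)$ and $w_{h'}(x_0)<w_h(x_0)$. Then
$$\nu_{h'}b(x_0)<w_h(x_0)+\rho h<\rho\nu_hb(x_0),$$
so $\nu_{h'}<\rho\nu_h$. We compare the two profiles on either side of $x_0$.

- For $x\le x_0$: the difference $w_{h'}-w_h$ is affine in $b$, and it is negative at $b=0$ and at $b=b(x_0)$. Since $b$ increases, $\delta_{h'}(x)\le\delta_h(x)$.
- For $x\ge x_0$: we have $w_h(x_0)-a(x)>0$, since $a$ decreases. Hence
$$w_{h'}(x)-a(x)=w_{h'}(x_0)-a(x)+\nu_{h'}\big(b(x)-b(x_0)\big)\le\rho\big(w_h(x)-a(x)\big).$$
Concavity of $u\mapsto\sqrt{1+u}-1$ gives $\delta_{h'}(x)\le\rho\delta_h(x)$.

Thus $\theta(\delta_{h'})=N(\delta_{h'})/h'\le N(\delta_h)/h=\theta(\delta_h)$, which proves the claim.

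Now take $\delta$ with $N(\delta)>0$, and set $h=N(\delta)/\theta(\delta)$. Apply (9) at level $h$ to $\delta$, then (9) at level $1$ to $\delta_h$, and then the claim:
$$F(\delta)\ge F(\delta_h)\ge V_\zeta-\frac{(h-1)\theta(\delta_h)}{\nu_1}\ge V_\zeta-\frac{(h-1)\theta(\delta_1)}{\nu_1}.$$
So $\alpha=\theta(\delta_1)/\nu_1$ works. The case $\delta=0$ follows by continuity. ∎

**The bounds on $V_\zeta$ in Section 4.1.** Cauchy–Schwarz and $\int a(1+d)\le\gamma_t+\gamma_s$ give $V_\zeta\ge\kappa/(\gamma_t+\gamma_s)$. For the other direction, take $\delta\propto\sqrt{b/a}$ with $N(\delta)=\gamma_s-1$. Then (9) at $h=1$ gives $V_\zeta\le F(\delta)\le\kappa/(\gamma_s-1)$.

**Upper bound in Theorem 3.** Uniformly in $x\in(0,1]$,
$$a_{\lceil px\rceil}=(1+o(1))\,p\,a(x),\qquad b_{\lceil px\rceil}=(1+o(1))\,b(x)/p. \tag{10}$$
Choose $\lambda_i\propto d(i/p)$ with $\sum_ia_i\lambda_i=p$, and put $\Lambda=\operatorname{diag}(\lambda_i)$. Since $N(d)=\theta(d)$, we have
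$$\lambda_i=(1+o(1))\frac{d(i/p)}{p\,\theta(d)}.$$

For $\zeta=0$, the rule $G=n_sL\Lambda L^\top$ is feasible, and its risk tends to $V_0$ by (3), (4) and (10).

For $\zeta=1$, the rule $\Sigma_s=L\Lambda L^\top$ is feasible and has risk $\sum_ib_i\rho_i$ at every $\Sigma$. Consider the function
$$u\mapsto u+\frac1p\sum_i\frac{up\lambda_i}{1+up\lambda_i},\qquad u\ge0 .$$
Its slope is at least $1$. It equals $\gamma_s+o(1)$ at $u=\theta(d)$ by definition, and at $u=\vartheta/p$ by Lemma 2. Hence $\vartheta/p\to\theta(d)$. Lemma 2 now gives $\rho_i=(1+d(i/p))^{-1}+o(1)$ uniformly in $i$, so the risk tends to $V_1$.

**Lower bound in Theorem 3.** Fix a rule that is feasible on $\mathcal C_\tau$. We may assume $\bar R\le V_\zeta$. For $\zeta=0$, let $D$ be as in (3). For $\zeta=1$, put $\Lambda=L^{-1}\Sigma_sL^{-\top}$ and redefine $D$ by
$$(I+D)^{-1}=\mathbb E_Z(I+\Lambda^{1/2}Z^\top Z\Lambda^{1/2})^{-1}.$$
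In both cases, the risk is the mean of the first trace in (3). Let
$$\Theta(D)=n_s+1-\zeta\operatorname{Tr}[D(I+D)^{-1}]\ \ge n_s-p .$$
For $\zeta=1$, Lemma 2 in an eigenbasis of $\Lambda$ gives $D/\Theta(D)\preceq\Lambda$. In both cases, (1) therefore implies that $\mathbb E[\operatorname{Tr}(T^\top TD)/\Theta(D)]\le p$ for all $\Sigma\in\mathcal C_\tau$.

Take the prior and the matrix $T'$ of Lemma 1, and put
$$M=\ell^{1/3},\qquad J_1=(I+D_M)^{-1/2},\qquad J_2=\Big(\frac{D_M}{p\,\Theta(D_M)}\Big)^{1/2}.$$
Then $\|J_1\|\le1$ and $\|J_2\|\le c\sqrt M/p$. Let $\Omega$ be the event that $\Sigma\in\mathcal C_\tau$ and $\|T^{-1}\|^2,\|T'^{-1}\|^2\le c/p$. Its probability tends to $1$. By (6) and $\Theta(D_M)\ge\Theta(D)$,
$$\mathbb E\big[\|T^{-\top}J_1\|_F^2\mathbf 1_\Omega\big]\le\bar R+\frac cM,\qquad\mathbb E\big[\|TJ_2\|_F^2\mathbf 1_\Omega\big]\le1 .$$

We now replace $T$ by $T'$. On $\Omega$, we have $\|T^{-1}-T'^{-1}\|_F\le(c/p)\|T-T'\|_F$. By Lemma 1 and the triangle inequality in $L^2$, the square roots of the two expectations change by at most $c/\sqrt\ell$ and $c\sqrt{M/\ell}$, respectively.

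The indicator can then be dropped at a cost $o(1)$, because $\|T'^{-1}\|_F^2$ and $\|T'\|_F^2/p^2$ are bounded in $L^2$. Since $T'$ is independent of $D$, (4) gives
$$\mathbb E\operatorname{Tr}[B(I+D_M)^{-1}]\le\bar R+c\ell^{-1/3}+o(1),\qquad\mathbb E\frac{\operatorname{Tr}[AD_M]}{p\,\Theta(D_M)}\le1+c\ell^{-1/3}+o(1).$$

Let $\delta(x)$ be the $\lceil px\rceil$-th smallest eigenvalue of $D_M$. By (5) and (10), the left-hand sides are at least $(1-o(1))\mathbb EF(\delta)$ and $(1-o(1))\mathbb E[N(\delta)/\theta(\delta)]$. Taking expectations in Lemma 3 yields
$$\bar R\ge V_\zeta-c\ell^{-1/3}-o(1),$$
uniformly over rules. Since $\ell\ge\frac12\log(1/\tau)$ for $\tau\le1/20$, the proof is complete. ∎

### A.5 Proof of Theorem 4

Put $r=p-n_t=\operatorname{rank}P$ and $m_\zeta=n_s-\zeta(r+1)$, so that $m_\zeta/p\to g_\zeta$. For $\zeta=0$, we write $\Sigma_s$ for $G/n_s$.

**Lower bound.** Let $\Pi$ be a uniformly random orthogonal projection of rank $k=n_t+\lfloor r/2\rfloor$, and take
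$$\Sigma=\tau^{-1}\Pi+\tau(I-\Pi).$$
The posterior of $\Sigma$ is invariant under conjugation by orthogonal maps that fix every row of $X_t$. The posterior means of $\Sigma$ and $\Sigma^{-1}$ are therefore block diagonal with respect to $P$, and scalar on its range. Since $\operatorname{Tr}[P\Pi]\ge k-n_t$, we obtain
$$\mathbb E[\Sigma\mid X_t]\succeq\frac{k-n_t}{\tau r}P,\qquad\mathbb E[\Sigma^{-1}\mid X_t]\succeq\frac{(p-k)\,\omega}{\tau r}P, \tag{11}$$
where $\omega=\mathbb E[\operatorname{Tr}P(I-\Pi)\mid X_t]/(p-k)\in[0,1]$.

To bound $\omega$, note that
$$\operatorname{Tr}[(I-P)(I-\Pi)]\le\operatorname{Tr}[(X_t\Pi X_t^\top)^{-1}X_t(I-\Pi)X_t^\top].$$
The two Wishart matrices on the right are independent, and so
$$\mathbb E\omega\ge1-\frac{\tau^2n_t}{k-n_t-1}.$$

Let the columns of $U\in\mathbb R^{p\times r}$ be an orthonormal basis of $\ker S$. For a rule with finite risk, $U^\top(S+G)^{-1}U\succeq(U^\top GU)^{-1}$. Using the inverse Wishart mean when $\zeta=1$, we get
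$$\mathbb E\big[\operatorname{Tr}P(S+G)^{-1}\mid X_t,\Sigma_s\big]\ge\frac{\operatorname{Tr}(U^\top\Sigma_sU)^{-1}}{m_\zeta}\ge\frac{r^2}{m_\zeta\operatorname{Tr}[P\Sigma_s]}.$$

Given $X_t$, the rule's output is independent of $\Sigma$. Thus (11) and (1) imply
$$\bar R\ge\frac{(k-n_t)r}{\tau m_\zeta}\,\mathbb E\frac1{\operatorname{Tr}[P\Sigma_s]},\qquad p\ge\frac{p-k}{\tau r}\,\mathbb E\big[\omega\operatorname{Tr}[P\Sigma_s]\big].$$
Multiply these inequalities, and use Cauchy–Schwarz and $\sqrt\omega\ge\omega$:
$$\bar R\ge\frac{(k-n_t)(p-k)}{\tau^2pm_\zeta}(\mathbb E\omega)^2\ge\frac{(k-n_t)(p-k)}{\tau^2pm_\zeta}\Big(1-\frac{2\tau^2n_t}{k-n_t-1}\Big).$$
Letting $p\to\infty$ gives the lower bound.

**The rule.** Let $s=\tau+\tau^{-1}$ and $h=\operatorname{Tr}[P\Sigma]/r\in[\tau,\tau^{-1}]$. Let $x_1$ be the first row of $X_t$, and let $P'$ project onto the orthogonal complement of the other rows. Define $\hat h$ by clipping $\|P'x_1\|^2/r$ to $[\tau,\tau^{-1}]$.

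Given $P'$, the variable $\|P'x_1\|^2$ has mean $\operatorname{Tr}[P'\Sigma]$ and variance at most $2p/\tau^2$. Moreover, $P'-P$ is a rank-one projection. Hence $\mathbb E|\hat h-h|=O(p^{-1/2})$, uniformly on $\mathcal C_\tau$. Choose
$$\Sigma_s=\frac{(1-p^{-1/4})\,p}{r(s-\hat h)}\,P .$$

As in the proof of Kantorovich's inequality, $\Sigma^{-1}\preceq sI-\Sigma$ on $\mathcal C_\tau$. Since $s-\hat h\ge\tau$, for large $p$ we have
$$\mathbb E\operatorname{Tr}[\Sigma_s\Sigma^{-1}]\le(1-p^{-1/4})\,p\;\mathbb E\frac{s-h}{s-\hat h}\le p .$$
The rule is therefore feasible.

The ranges of $S$ and $G$ are orthogonal complements, and $\mathbb E[G^+\mid X_t]=\Sigma_s^+/m_\zeta$. Using $h(s-h)\le s^2/4\le(\tau^{-2}+3)/4$, we obtain
$$\begin{aligned}R(\Sigma)&=\mathbb E\operatorname{Tr}[\Sigma S^+]+\frac{r^2\,\mathbb E[h(s-\hat h)]}{(1-p^{-1/4})\,pm_\zeta}\\&\le\mathbb E\operatorname{Tr}[\Sigma S^+]+\frac{(1-\gamma_t)^2}{4g_\zeta\tau^2}+c+o(1).\end{aligned} \tag{12}$$

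**Bounding the term $\operatorname{Tr}[\Sigma S^+]$.** Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_j$. The columns of $X_t$ are $\sqrt{\sigma_j}z_j$ for independent standard Gaussians $z_j\in\mathbb R^{n_t}$. Put $W=X_tX_t^\top$ and $W_j=W-\sigma_jz_jz_j^\top$. A first bound is
$$\operatorname{Tr}[\Sigma S^+]\le\tau^{-1}\operatorname{Tr}W^{-1}. \tag{13}$$
Sherman–Morrison gives a second one:
$$\operatorname{Tr}[\Sigma S^+]=\sum_j\frac{\sigma_j^2\,z_j^\top W_j^{-2}z_j}{(1+\sigma_jz_j^\top W_j^{-1}z_j)^2}\le\sum_j\frac{\|W_j^{-1}\|}{z_j^\top W_j^{-1}z_j}.$$

With probability $1-o(1)$, every $W_j$ has spectrum in $[\tau p/c,\,cp/\tau]$. For a fixed $Q\succ0$ and a standard Gaussian $z$, Lemma 1 of [18] gives
$$\mathbb P\Big(z^\top Qz\le\tfrac12\operatorname{Tr}Q\Big)\le\exp\Big(-\frac{\operatorname{Tr}Q}{16\|Q\|}\Big).$$
By a union bound, with probability $1-o(1)$ we also have
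$$z_j^\top W_j^{-1}z_j\ge\tfrac12\operatorname{Tr}W_j^{-1}\ge\tfrac12\operatorname{Tr}W^{-1}\qquad\text{for all }j .$$

On this event, $\operatorname{Tr}[\Sigma S^+]\le c/(\tau\operatorname{Tr}W^{-1})$. Taking the geometric mean with (13) gives $\operatorname{Tr}[\Sigma S^+]\le c/\tau$.

Off this event, (13) is at most $\tau^{-2}\operatorname{Tr}(\sum_jz_jz_j^\top)^{-1}$, which is bounded in $L^2$. Hence $\mathbb E\operatorname{Tr}[\Sigma S^+]\le c/\tau+o(1)$, uniformly on $\mathcal C_\tau$. Substituting this in (12) completes the proof. ∎
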